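\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\def\X{\mathcal{X}}
\def\w{\mathsf{w}}
\def\vv{\mathsf{v}}
\def\e{\mathsf{e}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand*{\qed}{\hfill\ensuremath{\square}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\allowdisplaybreaks

\begin{document}

\title{When Can a PI Controller Globally Regulate a Semilinear Reaction-Diffusion Equation with Delayed Boundary Control?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regulation of the left Neumann trace of a one-dimensional semilinear reaction-diffusion equation by a Proportional Integral (PI) controller. The controller reads only the tracking error and acts on the right Dirichlet condition after a constant delay. The reaction term is unknown and time-invariant, with slopes between two given bounded functions $a\leq c$ of the space variable. We prove that some PI controller globally regulates this whole nonlinear class if and only if some PI controller regulates its linear members. We determine exactly which proportional gains can be used, the integral gain being then taken small enough. The criterion is explicit and can be met by plants with one unstable mode. For pure integral control we prove the analogue of Kalman's conjecture: a gain regulates the class exactly when it regulates the single linear plant of slope $c$. In both cases the state and the tracking error obey an exponential Input-to-State Stability (ISS) estimate with fading memory of the reference and of a distributed disturbance. For constant signals, the same integral gains still give global convergence without any lower bound on the slopes and with a saturating actuator, provided that the setpoint corresponds to a unique constant control. The proofs rest on a maximum principle for $2\times2$ determinants of solutions, by which the nonlinear proportional and integral loops contract areas as soon as the linear ones are stable.
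\end{abstract}

\begin{IEEEkeywords}
Semilinear reaction-diffusion equation, PI regulation, Neumann trace, input delay, Kalman conjecture, absolute stability.
\end{IEEEkeywords}

\section{Introduction}

\subsection{State of the art}

PI controllers are routinely tuned on a linear model and then applied to a nonlinear plant. For partial differential equations, little is known about when this is legitimate. Stable linear plants can be regulated with a small integral gain \cite{poh}, also under input saturation \cite{lrt}. For a nonlinear transport equation, sharp gain conditions for local stability were obtained in \cite{ch}. Lhachemi, Prieur and Tr\'elat \cite{lpt} regulated the left Neumann trace of a linear reaction-diffusion equation with delayed right Dirichlet control. Their design allows any delay and any number of unstable modes. It combines integral action with a predictor, and it needs the model and state measurements. Observer-based regulators for linear parabolic plants followed \cite{lp,lfw}. On the nonlinear side, there are a local regulation result for a semilinear wave equation \cite{wave}, a forwarding design for contraction semigroups \cite{vb}, and sufficient conditions for the global stabilization of semilinear heat equations \cite{kk,kf}. We are not aware of a necessary and sufficient condition for the global PI regulation of a nonlinear parabolic equation.

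Such conditions are known for some ordinary differential equations. Zhao, Zhu and Guo \cite{zzg} recently showed that a PID controller regulates a class of second-order nonlinear systems exactly when it regulates one extremal linear system. Statements of this type go back to Kalman's conjecture \cite{kal}, which says that a loop with a slope-restricted nonlinearity is globally stable if all linear loops with the same slopes are stable. The conjecture is false from dimension four on \cite{bl}. The loop studied here is infinite-dimensional and has a separate nonlinearity at each point of the domain.

Our method draws on two older ideas. The first is the positivity of determinants of solutions, known for one-dimensional diffusions \cite{km} and for scalar delay equations with signed feedback \cite{mpn}. Second compound matrices were used in \cite{san,wds} to prove global stability of finite-dimensional negative feedback loops; see \cite{jas} for a passivity approach to such loops. The second idea is that contraction of areas forces convergence to equilibria \cite{ho,smith,lm}. We extend the first idea to a diffusion closed through its boundary with a delay, and we use a quantitative form of the second that needs no a priori bound on the trajectories.

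\subsection{Investigated control problem}

Fix $L,D>0$ and $a,c\in L^\infty(0,L)$ with $a\leq c$. Let $\F$ be the set of functions $f:(0,L)\times\R\to\R$, measurable in $x$, such that $f(\cdot,0)=0$ and
\begin{equation}\label{slope}
a(x)\leq\frac{f(x,y)-f(x,y')}{y-y'}\leq c(x)\qquad(y\neq y').
\end{equation}
Its linear members are $f=q(x)y$ with $q\in\Q=\{q\in L^\infty(0,L):a\leq q\leq c\}$. The plant is
\begin{subequations}\label{plant}
\begin{align}
&y_t=y_{xx}+f(x,y)+d(t,x),\qquad t>0,\ 0<x<L,\\
&y(t,0)=0,\qquad y(t,L)=u(t-D),\label{bc}
\end{align}
\end{subequations}
and the controller is
\begin{equation}\label{pi}
u(t)=-k_p\big(y_x(t,0)-r(t)\big)-k_iz(t),\qquad \dot z(t)=y_x(t,0)-r(t),
\end{equation}
with $k_i\neq0$. The reference $r:\R_+\to\R$ and the disturbance $d:\R_+\to L^2(0,L)$ are continuous. We ask for which gains $y_x(t,0)$ is regulated for every $f\in\F$, every setpoint and every initial condition.

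The answer involves three numbers $k_-$, $k_P$, $k_I$ computed from linear data.
\begin{itemize}
\item A gain $k_p$ can be completed into a globally regulating pair $(k_p,k_i)$ if and only if $k_-<k_p<k_P$ (Theorem~\ref{thmPI}). In particular, $\F$ can be regulated by a PI controller if and only if $k_-<k_P$.
\item The pair $(0,k_i)$ regulates $\F$ if and only if the linear plant $f=c(x)y$ is open-loop stable and $0<k_i<k_I$ (Theorem~\ref{thmI}).
\item For constant $r$ and $d$, these integral gains also work for locally Lipschitz reactions that satisfy only the upper bound in \eqref{slope}, and with a saturating actuator. The setpoint must correspond to a unique constant control (Theorem~\ref{thmsat}).
\end{itemize}
The threshold $k_I$ is no longer valid if $f$ may depend on time and $c-a$ is bounded away from zero (Proposition~\ref{proptv}). It is therefore out of reach of any criterion that also covers time-dependent reactions. We do not determine the largest admissible $k_i$ when $k_p\neq0$.

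Section~\ref{s2} sets up the state space and defines the critical gains. Section~\ref{s3} introduces the equilibria and two auxiliary loops, whose global stability is proved in Section~\ref{s4}. The regulation theorems are in Section~\ref{s5}. Section~\ref{s6} gives examples and Section~\ref{s7} concludes.

\section{Functional setting and critical gains}\label{s2}

\subsection{State space and well-posedness}

For a function $h$ of $x$ we write $\hat h(x)=h(x)/x$ and $\|h\|_*=\sup_{0<x\leq L}|\hat h(x)|$. Let $\ell=L+D$ and let $E$ be the Banach space of functions $X$ on $[0,\ell]$ such that $X(0)=0$ and $\hat X$ extends continuously to $[0,\ell]$. Its norm is $\|X\|=\sup|\hat X|$. Thus $X'(0)=\hat X(0)$ exists and $|X'(0)|\leq\|X\|$. We store the profile and the past controls in one function $Y(t)\in E$:
\begin{equation}\label{state}
Y(t)(x)=y(t,x)\ \text{ on }[0,L],\qquad Y(t)(x)=u(t+x-\ell)\ \text{ on }[L,\ell].
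\end{equation}
The initial state $Y(0)\in E$ is arbitrary, and $z(0)$ is the value for which \eqref{pi} holds at $t=0$. Solutions are continuous in time with values in $E$ and satisfy the PDE in the sense of distributions. We use three standard facts about the heat equation \cite{lsu}.

\smallskip
\noindent\textbf{(F1)} Let $\hat w_0$ and $b$ be continuous with $b(0)=w_0(L)$, and let $h$ be locally bounded in time with values in $L^2(0,L)$. The solution of $w_t=w_{xx}+h$, $w(t,0)=0$, $w(t,L)=b(t)$, $w(0)=w_0$ has $\hat w$ continuous on $\R_+\times[0,L]$, and
\[
\|w(t)\|_*\leq\max\Big(\|w_0\|_*,\ \frac1L\sup_{[0,t]}|b|\Big)+C\int_0^t(t-s)^{-3/4}\|h(s)\|_{L^2}\,ds .
\]
The first term comes from comparison with the stationary solution $x$. The second comes from the $L^2\to C^1$ bound of the Dirichlet heat semigroup. Continuity of $\hat w$ follows by approximation with smooth data.

\smallskip
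\noindent\textbf{(F2)} Consider a family of bounded solutions of $w_t=w_{xx}+q(t,x)w$, $w(t,0)=0$, on $(t_1,t_2]\times(0,L)$, with the $q$ uniformly bounded and the $w$ bounded in $L^2$. On each compact subset of $(t_1,t_2]\times[0,L)$, the $w_t$ are bounded in $L^2$, and the $\hat w$ are bounded and equicontinuous. If the traces $w(\cdot,L)$ are bounded and equicontinuous, the statement on $\hat w$ extends to compact subsets of $(t_1,t_2]\times[0,L]$. This follows from the local $W^{2,1}_p$ estimates and (F1).

\smallskip
\noindent\textbf{(F3)} Let $O$ be a bounded open subset of $\R$ or $\R^2$. Let $W,\Psi$ be continuous on $[t_1,t_2]\times\overline O$ and solve $W_t=\Delta W+qW$ and $\Psi_t=\Delta\Psi+\bar q\Psi$, with bounded potentials $q\leq\bar q$. If $|W|\leq\Psi$ on the parabolic boundary, then $|W|\leq\Psi$ everywhere. Indeed, the weak maximum principle gives first $\Psi\geq0$ and then $\pm W-\Psi\leq0$.

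\smallskip
On a time interval of length $D$ the boundary input is known in advance. By (F1), Picard iteration and the singular Gronwall lemma, \eqref{plant}--\eqref{pi} is therefore globally well posed. On bounded time intervals the solution is Lipschitz with respect to the initial state and to additive perturbations of the PDE and of the feedback law. The Lipschitz constants are uniform in $f\in\F$ and for bounded gains. The same holds for the auxiliary loops introduced below.

\subsection{Critical gains}

For $q\in\Q$, let $\lambda_1(q)>\lambda_2(q)>\cdots$ be the Dirichlet eigenvalues of $\partial_{xx}+q$. Let $\phi_q(\cdot,s)$ solve $\phi''+q\phi=s\phi$ with $\phi(0)=0$ and $\phi'(0)=1$. The linear plant $f=q(x)y$ has transfer function $1/\Phi_q$, where \cite[Ch.~2]{pt}
\begin{equation}\label{prod}
\Phi_q(s)=e^{Ds}\phi_q(L,s)=Le^{Ds}\prod_{j\geq1}\frac{s-\lambda_j(q)}{(j\pi/L)^2}.
\end{equation}
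We abbreviate $\Phi=\Phi_c$ and $\lambda_j=\lambda_j(c)$. The modulus $|\Phi(i\omega)|$ is strictly increasing for $\omega\geq0$. The phase of $\Phi(i\omega)$ is
\[
\vartheta(\omega)=D\omega+\sum_{j\geq1}\arg(i\omega-\lambda_j),\qquad\omega>0,
\]
where each argument is taken in $(0,\pi)$. Consider the condition
\begin{equation}\label{C}
\lambda_1\leq0,\qquad\text{or}\qquad\lambda_1>0>\lambda_2\ \text{ and }\ D+\sum_{j\geq2}\frac1{|\lambda_j|}<\frac1{\lambda_1}.
\end{equation}
We check in the Appendix that $\{\omega>0:\vartheta(\omega)<\pi\}$ is an interval $(0,\omega_P)$ if \eqref{C} holds, and is empty otherwise. If $\lambda_1<0$, there is also a unique $\omega_I$ with $\vartheta(\omega_I)=\pi/2$. We define
\begin{equation}\label{gains}
k_-=\max_{q\in\Q}\big(-\Phi_q(0)\big),\qquad k_P=|\Phi(i\omega_P)|,\qquad k_I=\omega_I|\Phi(i\omega_I)|,
\end{equation}
with $k_P=-\infty$ when \eqref{C} fails. The maximum exists because $q\mapsto\Phi_q(0)$ is weak-$*$ continuous on the weak-$*$ compact set $\Q$.

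\begin{remark}
If $\lambda_1\leq0$, then \eqref{prod} and the inequalities $\lambda_j(q)\leq\lambda_j$ give $k_-=-\Phi(0)\leq0<k_P$. The lower slope bound $a$ then plays no role. The unstable case is discussed in Section~\ref{s6}.
\end{remark}

We call an entire function \emph{Hurwitz} if it has no zero with $\operatorname{Re}s\geq0$. The next lemma, proved in the Appendix, is a Nyquist-type result. See \cite{lwx} for related conditions on all-pole plants of finite order.

\begin{lemma}\label{lemlin}
\begin{itemize}
\item[(a)] If $-\Phi(0)<k<k_P$, then $\Phi(s)+k$ is Hurwitz.
\item[(b)] $s\Phi(s)+k$ is Hurwitz if and only if $\lambda_1<0$ and $0<k<k_I$.
\item[(c)] If $s\Phi_q(s)+k_ps+k_i$ is Hurwitz for every $q\in\Q$, then $k_-<k_p<k_P$.
\end{itemize}
\end{lemma}

\section{Equilibria and deviation dynamics}\label{s3}

\subsection{Equilibria and the regulation objective}

Let $r_e\in\R$ and $d_e\in L^2(0,L)$. For these constant signals the closed loop has exactly one equilibrium $Y_e$. It is given by the Cauchy problem
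\begin{equation}\label{equil}
y_e''+f(x,y_e)+d_e=0,\qquad y_e(0)=0,\qquad y_e'(0)=r_e,
\end{equation}
and by $u_e=y_e(L)$, $z_e=-u_e/k_i$. Put $X=Y-Y_e$, $\Delta r=r-r_e$ and $\Delta d=d-d_e$.

\begin{definition}
The pair $(k_p,k_i)$ \emph{regulates} $\F$ if there are $M,\kappa>0$ such that, for all $f\in\F$, all $r_e,d_e,r,d$, all initial states and all $t\geq0$,
\begin{equation}\label{iss}
\|X(t)\|+|y_x(t,0)-r(t)|\leq Me^{-\kappa t}\|X(0)\|+M\sup_{0\leq s\leq t}e^{-\kappa(t-s)}\big(|\Delta r(s)|+\|\Delta d(s)\|_{L^2}\big).
\end{equation}
\end{definition}

In particular, $y_x(t,0)\to r_e$ whenever $r(t)\to r_e$ and $d(t)\to d_e$. In contrast with the tracking estimate of \cite{lpt}, no time derivative of $d$ is involved.

\subsection{The proportional loop and the integral loop}

The deviations $w=y-y_e$ and $v=u-u_e$ satisfy \eqref{plant} with $d$ replaced by $\Delta d$ and $f$ replaced by
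\[
g(x,w)=f(x,y_e(x)+w)-f(x,y_e(x)).
\]
This function again belongs to $\F$. We are thus led to the system
\begin{equation}\label{loop}
w_t=w_{xx}+g(x,w),\qquad w(t,0)=0,\qquad w(t,L)=v(t-D),
\end{equation}
closed by one of the two laws
\[
\text{(P)}\quad v(t)=-k\,w_x(t,0),\qquad\qquad\text{(I)}\quad\dot v(t)=-k\,w_x(t,0).
\]
The state is built from $(w,v)$ as in \eqref{state}. The state space is $\X=\{X\in E:X(\ell)=-kX'(0)\}$ for (P), and $\X=E$ for (I).

We denote by $\Sigma_q$ the linear loop in which $g(x,w)$ is replaced by $q(t,x)w$. Every solution of \eqref{loop} solves some $\Sigma_q$ with $a\leq q\leq c$: take $q=g(x,w)/w$ where $w\neq0$.

For $q\in\Q$, the loop $\Sigma_q$ defines a $C_0$-semigroup $S_q$ on $\X$. By (F2), for bounded initial states, $w_x(\cdot,0)$ and hence $v$ are locally equicontinuous for $t>0$. A second use of (F2) shows that $S_q(t)$ is compact for $t\geq2D$. The exponential solutions are the multiples of $w=e^{st}\phi_q(x,s)$, $v=e^{st}\Phi_q(s)$, where $s$ is a zero of
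\[
\chi_q(s)=\Phi_q(s)+k\ \text{ for (P)},\qquad\chi_q(s)=s\Phi_q(s)+k\ \text{ for (I)}.
\]
Hence $S_q$ is exponentially stable if and only if $\chi_q$ is Hurwitz \cite[Ch.~V]{en}.

\section{Stability analysis}\label{s4}

\subsection{Main stability result}

\begin{theorem}\label{thmges}
Consider either the law (P) with $k_-<k<k_P$, or the law (I) with $\lambda_1<0$ and $0<k<k_I$. There are $M_0,\kappa_0>0$ such that, for every $g\in\F$ and every $X(0)\in\X$, the solution of \eqref{loop} satisfies
\[
\|X(t)\|\leq M_0e^{-\kappa_0t}\|X(0)\|,\qquad t\geq0.
\]
\end{theorem}

Under these assumptions, Lemma~\ref{lemlin} gives $\|S_c(t)\|\leq Ce^{-\gamma t}$ for some $\gamma>0$. Throughout this section, $C$ denotes constants that depend only on $L,D,a,c,k$.

The case $k\leq0$, which occurs only for (P), is immediate. The function $|X(0)|$ then belongs to $\X$. Applying (F3) on successive intervals of length $D$ gives $|X(t)|\leq S_c(t)|X(0)|$ pointwise. From now on $k>0$. The feedback then reverses signs, and individual solutions can no longer be compared. We compare pairs of solutions instead.

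\subsection{Preliminary lemmas}

For $Z_1,Z_2\in E$, set
\[
(Z_1\wedge Z_2)(x,x')=Z_1(x)Z_2(x')-Z_2(x)Z_1(x').
\]
Functions $\Psi_0$ of two variables are measured by $\|\Psi_0\|=\sup|\Psi_0(x,x')|/(xx')$. The following lemma is the key step.

\begin{lemma}\label{lemarea}
Let $k>0$, and let $q(t,x)\leq c(x)$ be bounded on bounded time intervals. Any two solutions $Z_1,Z_2$ of $\Sigma_q$ satisfy
\begin{equation}\label{area}
\|Z_1(t)\wedge Z_2(t)\|\leq\|S_c(t)\|^2\,\|Z_1(0)\wedge Z_2(0)\|,\qquad t\geq0.
\end{equation}
\end{lemma}

\textbf{Proof:}
Let $\w(t,x)$, $\vv(t)$ and $\e(t)$ be the linear functionals that send a solution to $w(t,x)$, $v(t)$ and $w_x(t,0)$. For two such functionals, or linear combinations of them, put
\[
W[P,P']=P(Z_1)P'(Z_2)-P(Z_2)P'(Z_1).
\]

\emph{Construction of a majorant.} Let $W_0=Z_1(0)\wedge Z_2(0)$ and $\Psi_0(x,x')=\operatorname{sign}(x'-x)|W_0(x,x')|$. This function is antisymmetric, and $\Psi_0/(xx')$ is continuous on $[0,\ell]^2$. Moreover $\Psi_0(x,\cdot)\in\X$ for every $x>0$. For (P), this is where the sign of $k$ is used:
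\[
\Psi_0(x,\ell)=k\,|\partial_{x'}W_0(x,0)|=-k\,\partial_{x'}\Psi_0(x,0).
\]
It follows that $\Psi_0$ is a limit in norm of finite sums $\sum_jA_j\wedge B_j$ with $A_j,B_j\in\X$. To see this, approximate it by sums of products using the Stone--Weierstrass theorem, apply a bounded projection of $E$ onto $\X$ in each variable, and antisymmetrize.

For such a finite sum, let the $A_j$ and $B_j$ evolve according to $\Sigma_c$ and put
\[
\Psi[P,P']=\sum_j\big(P(A_j)P'(B_j)-P(B_j)P'(A_j)\big).
\]
Regard $P$ and $P'$ as functionals of the initial state of $\Sigma_c$. Applying them one variable at a time gives
\begin{equation}\label{tensor}
|\Psi[P,P']|\leq\|P\|\,\|P'\|\,\|\Psi_0\|.
\end{equation}
So $\Psi$ is defined for the given $\Psi_0$ by a locally uniform limit, and \eqref{tensor} persists. The form $\Psi$ is bilinear and antisymmetric. It satisfies the same equations, boundary conditions and feedback relations as $W$, with $c$ in place of $q$.

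Call a pair $(P,P')$ \emph{dominated} if $|W[P,P']|\leq\Psi[P,P']$. Domination is preserved by sums and integrals with nonnegative weights. If $(P,P')$ is dominated, so is $(P',-P)$.

List the components of the state at time $t$ in their natural order: first the $\w(t,x)$ by increasing $x$, then the $\vv(s)$, $t-D\leq s\leq t$, by increasing $s$. At $t=0$ all pairs taken in this order are dominated. We show that this remains true for $0\leq t\leq D$.

\emph{Step 1.} Fix $s\in[-D,0]$. The function $(t,x)\mapsto W[\w(t,x),\vv(s)]$ solves the heat equation with potential $q$ for $0\leq t\leq s+D$. It vanishes at $x=0$, as does its counterpart for $\Psi$. At $t=0$ the pair is dominated. At $x=L$ the pair is $(\vv(t-D),\vv(s))$, which is dominated since $t-D\leq s$. By (F3), the pair $(\w(t,x),\vv(s))$ is dominated for $0\leq t\leq s+D$. Dividing by $x$ and letting $x\to0$, so is $(\e(t),\vv(s))$.

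\emph{Step 2.} The function $(t,x,x')\mapsto W[\w(t,x),\w(t,x')]$ solves the heat equation on the triangle $0<x<x'<L$, with potential $q(t,x)+q(t,x')\leq c(x)+c(x')$. On the sides $x=0$ and $x=x'$ it vanishes, as does its counterpart for $\Psi$. On the side $x'=L$ the pair is $(\w(t,x),\vv(t-D))$, which is dominated by Step~1. By (F3), $(\w(t,x),\w(t,x'))$ is dominated for $x\leq x'$ and $t\leq D$. Hence so is $(\e(t),\w(t,x'))$.

\emph{Step 3.} Fix $\tau\in[0,D]$ and consider $(t,x)\mapsto W[\e(\tau),\w(t,x)]$ for $\tau\leq t\leq D$. At $t=\tau$ the pair is dominated by Step~2. At $x=L$ it is $(\e(\tau),\vv(t-D))$, which is dominated by Step~1. By (F3), $(\e(\tau),\w(t,x))$ is dominated for $\tau\leq t\leq D$. Hence so is $(\e(\tau),\e(t))$.

\emph{Step 4.} Fix $t\in[0,D]$. Let $P$ be one of the $\w(t,x)$, or one of the $\vv(s)$ with $t-D\leq s\leq0$. Ordered pairs of two such functionals are dominated by Steps~1 and~2 and by the property at time $0$. By Steps~1 and~3, the pairs
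\begin{equation}\label{pairs}
(P,-k\e(\tau))\qquad\text{and}\qquad(-k\e(\tau),-k\e(\tau')),\qquad0\leq\tau\leq\tau'\leq t,
\end{equation}
are dominated too. For (P) we have $\vv(\tau)=-k\e(\tau)$, so these are all the remaining pairs.

For (I) we have $\vv(\tau)=\vv(0)+\int_0^\tau(-k\e)$. Then $(P,\vv(\tau))$ is dominated by summation. For $0\leq\tau\leq\tau'\leq t$, antisymmetry gives
\[
W[\vv(\tau),\vv(\tau')]=W\Big[\vv(0)+\int_0^\tau(-k\e),\ \int_\tau^{\tau'}(-k\e)\Big],
\]
and likewise for $\Psi$. The right-hand side is an integral over pairs of the form \eqref{pairs}. So $(\vv(\tau),\vv(\tau'))$ is dominated.

Steps 1--4 can now be repeated, with the same $\Psi$, on $[D,2D]$, $[2D,3D]$, and so on. The functional that evaluates the state of $\Sigma_c$ at time $t$ and position $x$ has norm at most $x\|S_c(t)\|$. Thus \eqref{tensor} gives \eqref{area}.
\qed

\begin{lemma}\label{lemfrozen}
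Under the assumptions of Theorem~\ref{thmges} with $k>0$, the semigroup $S_q$ is exponentially stable for every $q\in\Q$.
\end{lemma}

\textbf{Proof:}
By Lemma~\ref{lemarea}, the wedge of any two solutions tends to zero. Suppose that $\chi_q$ has a nonreal zero $s$ with $\operatorname{Re}s\geq0$. The real and imaginary parts of the corresponding exponential solution are independent, and their wedge is proportional to $e^{2t\operatorname{Re}s}$. This is a contradiction.

On the real axis, $\chi_q(+\infty)=+\infty$, and $\chi_q(0)>0$ because $k>k_-$ for (P) and $k>0$ for (I). If $\chi_q$ had a zero in $[0,\infty)$, it would therefore have two positive zeros $s_1,s_2$, counted with multiplicity. We would get two independent solutions with wedge proportional to $e^{(s_1+s_2)t}$, the second one being the $s$-derivative of the first if $s_1=s_2$. This is again a contradiction.
\qed

\smallskip
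Put $T=2D$. We call $g\in\F$ \emph{smooth} if it is $C^2$ in $w$ with $g_{ww}$ bounded.

\begin{lemma}\label{lemder}
Let $g\in\F$ be smooth and let $X$ solve \eqref{loop}. Then $X\in C^1([T,\infty);\X)$. Its derivative $\dot X$ solves $\Sigma_q$ with $q=g_w(x,w)$, and $\|\dot X(T)\|\leq C\|X(0)\|$.
\end{lemma}

\textbf{Proof:}
All bounds in this proof are by $C\|X(0)\|$. The solution is bounded on $[0,5D]$. By (F2), $w_t$ is bounded in $L^2((D/8,5D)\times(0,L/2))$.

The quotients $w^\tau=(w(\cdot+\tau)-w)/\tau$, for small $\tau>0$, solve linear equations with potentials between $a$ and $c$. Apply (F2) to them on $(0,L/2)$. It shows that the $w^\tau_x(\cdot,0)$ are bounded and equicontinuous on $[D/4,4D]$. Hence $w_x(\cdot,0)$ and $v$ are bounded in $C^1([D/4,4D])$.

For $t\geq5D/4$, the function $w-xv(t-D)/L$ then solves a homogeneous Dirichlet problem with bounded source. So $w_t$ is bounded in $L^2((3D/2,4D)\times(0,L))$. By the second part of (F2), the $\hat w^\tau$ are bounded and equicontinuous on $[7D/4,3D]\times[0,L]$. Therefore $(X(T+\tau)-X(T))/\tau$ converges in $\X$, and its limit satisfies the claimed bound.

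Finally, the quotients of $X$ solve linear loops whose potentials converge to $g_w(x,w)$ uniformly on bounded time intervals. They thus converge locally uniformly on $[T,\infty)$ to a solution of $\Sigma_q$.
\qed

\smallskip
Let $G$ be the inverse of $-\partial_{xx}$ on $L^2(0,L)$ with Dirichlet conditions. For $X\in E$ put $JX=G(X|_{(0,L)})$.

\begin{lemma}\label{lemobs}
Every solution $Z$ of a loop $\Sigma_q$ with $a\leq q(t,\cdot)\leq c$ satisfies
\[
\|Z(T)\|^2\leq\tfrac12\|Z(0)\|^2+C\int_0^T\|JZ(t)\|_{L^2}^2\,dt .
\]
\end{lemma}

\textbf{Proof:}
Otherwise there are solutions $Z_n=(w_n,v_n)$, for potentials $q_n$, with $\|Z_n(T)\|=1$, $\|Z_n(0)\|\leq\sqrt2$ and $\int_0^T\|JZ_n\|^2_{L^2}\to0$. By (F2), the $\hat w_n$ are equicontinuous on compact subsets of $(0,T]\times[0,L)$. So the $v_n$ are locally equicontinuous on $(0,T]$, and the $\hat w_n$ are also equicontinuous on compact subsets of $(D,T]\times[0,L]$. Since $G$ is injective, $\hat w_n\to0$ uniformly on all these sets.

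In particular $\|w_n(T)\|_*\to0$, $v_n(D)=w_n(T,L)\to0$, and $\partial_xw_n(\cdot,0)\to0$ uniformly on $[D,T]$. With either law, $v_n\to0$ uniformly on $[D,T]$. Hence $Z_n(T)\to0$, a contradiction.
\qed

\begin{lemma}\label{lemstat}
Under the assumptions of Theorem~\ref{thmges} with $k>0$, and for smooth $g\in\F$, we have $\|X(t)\|\leq C\|\dot X(t)\|$ for all $t\geq T$.
\end{lemma}

\textbf{Proof:}
Fix $t$, and put $e=w_x(t,0)$ and $\delta=\|\dot X(t)\|$. The profile $w(t,\cdot)$ solves $w''+qw=w_t$ for some $q\in\Q$. By variation of constants,
\[
\|w(t)-e\,\phi_q(\cdot,0)\|_*\leq C\delta .
\]
Also $|v(s)-w(t,L)|\leq C\delta$ for $t-D\leq s\leq t$. So it suffices to show that $|e|\leq C\delta$. For (I), this follows from $ke=-\dot v(t)$. For (P), the two bounds and $v(t)=-ke$ give $|(\Phi_q(0)+k)e|\leq C\delta$, and $\Phi_q(0)+k\geq k-k_->0$.
\qed

\subsection{End of the proof of Theorem~\ref{thmges}}

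Mollify $g$ in $w$ and subtract the value at $w=0$. This gives smooth elements of $\F$ that converge uniformly to $g$. Since the constants $C$ do not depend on $g$, we may assume that $g$ is smooth.

\emph{Step 1: local behavior.} By Lemma~\ref{lemfrozen}, the loop with potential $q_0=g_w(\cdot,0)$ is exponentially stable. By continuous dependence over one sufficiently long time interval, all loops $\Sigma_q$ with $\sup|q-q_0|$ small are uniformly exponentially stable. Hence the origin of \eqref{loop} is locally exponentially stable. Its basin of attraction $\mathcal B$ is open, and convergence is uniform on compact subsets of $\mathcal B$. For initial states in such a subset, the solutions of the variational equation with bounded initial data are uniformly bounded on $\R_+$. No uniformity in $g$ is needed in this step.

\emph{Step 2: an integral bound on the velocity.} Fix $X_0\in\X$. For $\theta\in[0,1]$, let $X^\theta$ be the solution starting from $\theta X_0$, and let $\Xi^\theta=\partial_\theta X^\theta$. This derivative exists and is continuous by the Gronwall lemma, since $g$ is smooth. For $t\geq T$, both $\dot X^\theta$ and $\Xi^\theta$ solve the same loop $\Sigma_q$, with $q=g_w(x,w^\theta)\leq c$. Lemmas~\ref{lemarea} and~\ref{lemder} give
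\begin{equation}\label{wedge}
\|\dot X^\theta(t)\wedge\Xi^\theta(t)\|\leq Ce^{-2\gamma t}\|X_0\|^2,\qquad t\geq T.
\end{equation}

Applying $G$ to \eqref{loop} yields $\frac{d}{dt}JX=N(X)$, where $N:E\to L^2(0,L)$ is the $C^1$ map
\[
N(X)=-X+\frac xLX(L)+G\,g(\cdot,X).
\]
We omit the superscript $\theta$ and write $N'$ for $N'(X)$. Then $J\dot X=N(X)$ and $\frac d{dt}J\Xi=N'\Xi$. With the inner product of $L^2(0,L)$, we obtain
\begin{equation}\label{stokes}
\partial_\theta\|N(X)\|^2_{L^2}-\partial_t\langle N(X),J\Xi\rangle=\langle J\dot X,N'\Xi\rangle-\langle J\Xi,N'\dot X\rangle .
\end{equation}
The bilinear form $(A,B)\mapsto\langle JA,N'B\rangle$ is the integral of $A(x)B(x')$ against a signed measure on $[0,L]^2$ of total variation at most $C$. The right-hand side of \eqref{stokes} is the integral of $\dot X\wedge\Xi$ against this measure. By \eqref{wedge}, it is bounded by $Ce^{-2\gamma t}\|X_0\|^2$. Integrating over $T\leq t\leq T'$, we get
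\begin{equation}\label{dtheta}
\frac d{d\theta}\int_T^{T'}\|N(X^\theta)\|_{L^2}^2\,dt\leq C\|X_0\|^2+C\|X^\theta(T')\|\,\|\Xi^\theta(T')\| .
\end{equation}

Let $\theta^*>0$ be the supremum of those $\theta\leq1$ for which the segment from $0$ to $\theta X_0$ lies in $\mathcal B$. Take $\theta_1<\theta^*$. By Step~1, the last term of \eqref{dtheta} tends to zero as $T'\to\infty$, uniformly in $\theta\in[0,\theta_1]$. Since $X^0=0$, integration in $\theta$ gives
\[
\int_T^\infty\|J\dot X^{\theta_1}(t)\|^2_{L^2}\,dt\leq C\|X_0\|^2 .
\]

\emph{Step 3: conclusion.} Apply Lemma~\ref{lemobs} to $\dot X^{\theta_1}$ on each interval $[nT,(n+1)T]$, $n\geq1$, and sum. With Lemma~\ref{lemder}, this gives $\sum_{n\geq1}\|\dot X^{\theta_1}(nT)\|^2\leq C\|X_0\|^2$. By Lemma~\ref{lemstat},
\begin{equation}\label{sum}
\sum_{n\geq0}\|X^{\theta_1}(nT)\|^2\leq C\|X_0\|^2 .
\end{equation}
By Fatou's lemma, \eqref{sum} also holds for $\theta_1=\theta^*$. Thus $\theta^*X_0\in\mathcal B$. As $\mathcal B$ is open, $\theta^*=1$.

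We finish with Datko's argument \cite{dat}. The function $V(X_0)=\sum_{n\geq0}\|X(nT)\|^2$ satisfies $\|X_0\|^2\leq V(X_0)\leq C\|X_0\|^2$ on $\X$. Therefore
\[
V(X(T))=V(X_0)-\|X_0\|^2\leq(1-1/C)V(X_0).
\]
This gives exponential decay with constants independent of $g$.
\qed

\subsection{Time-dependent reaction terms}

Lemma~\ref{lemarea} allows time-dependent potentials, but Theorem~\ref{thmges} does not. The proof used the fact that $\dot X$ solves the variational equation. This restriction cannot be removed. The situation recalls the gap between the constants $3/2$ and $\pi/2$ for scalar delay equations \cite{yorke}.

\begin{proposition}\label{proptv}
Assume that $\lambda_1<0$ and $\operatorname{ess\,inf}(c-a)>0$. There are $k\in(0,k_I)$ and a time-periodic potential $q$, with $a\leq q(t,\cdot)\leq c$, such that $\Sigma_q$ with the law (I) has an exponentially growing solution.
\end{proposition}

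\textbf{Proof:}
First take $k=k_I$, and put $\omega=\omega_I$ and $T_\omega=2\pi/\omega>4D$. The only imaginary zeros of $\chi_c$ are $\pm i\omega$. They are simple because $\vartheta'>0$. Let $X_\omega$ be the eigenvector with profile $\phi=\phi_c(\cdot,i\omega)$. Let $\psi$ solve $\psi''+c\psi=i\omega\psi$ with $\psi(L)=0$ and $\psi'(L)=-1$. Define
\[
\Lambda(Z(t))=\int_0^L\psi\,w(t,\cdot)\,dx+\int_0^De^{-i\omega\tau}v(t-D+\tau)\,d\tau+\frac{e^{-i\omega D}}{i\omega}v(t).
\]
For $q=c-\epsilon h(t,x)$, integration by parts and $\psi(0)=\phi(L)$ give
\[
\frac d{dt}\Lambda(Z)=i\omega\Lambda(Z)-\epsilon\int_0^L\psi hw\,dx .
\]
Also $\Lambda(X_\omega)=e^{-i\omega D}\chi_c'(i\omega)/(i\omega)\neq0$. So $1$ is a semisimple double eigenvalue of the compact operator $S_c(T_\omega)$. Rescale $\Lambda$ and $\psi$ so that $\Lambda(X_\omega)=1$.

Let $h\geq0$ be continuous and $T_\omega$-periodic. The period map of $\Sigma_q$ is analytic in $\epsilon$. By first-order perturbation theory \cite[Ch.~II and VII]{kato}, it has eigenvalues $1-\epsilon\mu_\pm+o(\epsilon)$, where $\mu_\pm$ are the eigenvalues of the real-linear map $\zeta\mapsto\alpha\zeta+\beta\bar\zeta$ on $\mathbb C$, with
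\[
\alpha=\int_0^{T_\omega}\!\!\int_0^Lh\,\psi\phi\,dx\,dt,\qquad\beta=\int_0^{T_\omega}\!\!\int_0^Lh\,e^{-2i\omega t}\psi\bar\phi\,dx\,dt .
\]
This map has determinant $|\alpha|^2-|\beta|^2$. So it has a negative eigenvalue if $|\beta|>|\alpha|$.

The product $p=\phi\psi$ does not vanish in $(0,L)$, since Dirichlet eigenvalues on subintervals are real. It satisfies
\[
2pp''-p'^2-4(i\omega-c)p^2=-(\phi'\psi-\phi\psi')^2,
\]
and the right-hand side is constant. If $p$ had constant argument $\eta$, multiplying by $e^{-2i\eta}$ and taking imaginary parts would show that $|p|$ is constant. This is impossible, as $p(0)=0$. Hence there are $x_1,x_2\in(0,L)$ with $|p(x_1)+p(x_2)|<|p(x_1)|+|p(x_2)|$.

Choose $t_j$ such that $e^{-2i\omega t_j}\psi(x_j)\bar\phi(x_j)>0$, and let $h$ approximate the sum of the Dirac masses at $(t_1,x_1)$ and $(t_2,x_2)$. Then $|\beta|>|\alpha|$. For small $\epsilon>0$ we have $q\geq a$, and the period map has an eigenvalue of modulus greater than $1$. This persists when $k$ is slightly decreased.
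\qed

\section{Setpoint tracking analysis}\label{s5}

\subsection{Exact conditions for global regulation}

\begin{theorem}\label{thmPI}
For $k_p\in\R$, the following statements are equivalent.
\begin{itemize}
\item[(i)] There is $k_i\neq0$ such that $(k_p,k_i)$ regulates $\F$.
\item[(ii)] There is $k_i\neq0$ such that $y_x(t,0)\to0$ for every linear plant $f=q(x)y$, $q\in\Q$, and every initial state, when $r=0$ and $d=0$.
\item[(iii)] $k_-<k_p<k_P$.
\end{itemize}
When they hold, $(k_p,k_i)$ regulates $\F$ for all sufficiently small $k_i>0$.
\end{theorem}

\begin{theorem}\label{thmI}
For $k_p=0$ and $k_i\neq0$, the following statements are equivalent.
\begin{itemize}
\item[(i)] The pair $(0,k_i)$ regulates $\F$.
\item[(ii)] For the plant $f=c(x)y$ with $r=0$ and $d=0$, we have $y_x(t,0)\to0$ for every initial state.
\item[(iii)] $\lambda_1<0$ and $0<k_i<k_I$.
\end{itemize}
\end{theorem}

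\textbf{Proof of Theorems~\ref{thmPI} and~\ref{thmI}:}
In both theorems (i) clearly implies (ii). If $s\Phi_q(s)+k_ps+k_i$ has a zero $s$ with $\operatorname{Re}s\geq0$, then $y=\operatorname{Re}(e^{st}\phi_q(x,s))$ is a closed-loop solution for $f=q(x)y$. Its output $\operatorname{Re}e^{st}$ does not tend to zero. So (ii) implies (iii), by Lemma~\ref{lemlin}(c) and (b) respectively.

Assume (iii). Apply Theorem~\ref{thmges} to (P) with $k=k_p$ for Theorem~\ref{thmPI}, and to (I) with $k=k_i$ for Theorem~\ref{thmI}. Choose $T_1$ with $M_0e^{-\kappa_0T_1}\leq1/4$. For a given $t$, let $\rho$ be the supremum of $|\Delta r|+\|\Delta d\|_{L^2}$ over $[t,t+T_1]$.

\emph{Integral control.} The deviation solves the loop (I), perturbed by $\Delta d$ in the PDE and by $k_i\Delta r$ in the feedback law. Comparison with the unperturbed solution that has the same state at time $t$ gives
\[
\|X(t+T_1)\|\leq\tfrac14\|X(t)\|+C\rho .
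\]
We iterate this inequality and use the finite-time bounds between the sampling instants. Together with $|y_x(t,0)-r(t)|\leq\|X(t)\|+|\Delta r(t)|$, this gives \eqref{iss} for any $\kappa<(\ln4)/T_1$.

\emph{PI control.} We use a two-time-scale argument, as is usual in low-gain integral control \cite{dl}. Let $0<k_i\leq1$. The constants below do not depend on $k_i$, $f$, $r_e$ or $d_e$. With $\beta=-k_i(z-z_e)$, the controller reads
\[
v=-k_pw_x(t,0)+k_p\Delta r+\beta,\qquad\dot\beta=-k_i\big(w_x(t,0)-\Delta r\big).
\]

First consider the \emph{frozen loop}, namely \eqref{loop} with $v=-k_pw_x(t,0)+b$ for a constant $b$. Let $\bar w_\nu$ solve $\bar w''+g(x,\bar w)=0$ with $\bar w(0)=0$ and $\bar w'(0)=\nu$. For any $\nu,\nu'$, we have $\bar w_\nu-\bar w_{\nu'}=(\nu-\nu')\phi_q(\cdot,0)$ for some $q\in\Q$. So the map $\nu\mapsto\bar w_\nu(L)+k_p\nu$ has slopes between $k_p-k_->0$ and $C$.

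The frozen loop therefore has a unique equilibrium $\bar X(b)$. It is Lipschitz in $b$, with $\bar X(0)=0$. Its Neumann trace $\nu(b)$ satisfies $\mu\leq\nu(b)/b\leq C$ for $b\neq0$, for some $\mu>0$. The deviation from $\bar X(b)$ solves the loop (P) with another nonlinearity in $\F$, so Theorem~\ref{thmges} applies to it.

Return to the actual loop and put
\[
A=\|X(t)-\bar X(\beta(t))\|,\qquad B=|\beta(t)| .
\]
Then $\|X(t)\|\leq C(A+B)$ and $A+B\leq C(\|X(t)\|+|\Delta r(t)|)$. For $s\in[t,t+T_1]$, the finite-time bounds give
\[
\|X(s)\|\leq C(A+B+\rho),\qquad|\beta(s)-\beta(t)|\leq Ck_i(A+B+\rho).
\]
Compare $X$ with the solution of the frozen loop that has $b=\beta(t)+k_p\Delta r(t)$ and the same state at time $t$. We obtain
\[
\|X(s)-\bar X(\beta(t))\|\leq M_0e^{-\kappa_0(s-t)}A+C\big(k_i(A+B)+\rho\big).
\]
In particular, $|w_x(s,0)-\nu(\beta(t))|\leq C(A+k_iB+\rho)$. Let $A^+,B^+$ be the values of $A,B$ at time $t+T_1$. For small $k_i$ we deduce, with a constant $C_1$,
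\begin{align*}
A^+&\leq\tfrac14A+C_1\big(k_iA+k_iB+\rho\big),\\
B^+&\leq(1-\mu T_1k_i)B+C_1\big(k_iA+k_i^2B+\rho\big).
\end{align*}
Hence $U=B+4C_1k_iA$ satisfies
\[
U^+\leq\big(1-\mu T_1k_i+(C_1+4C_1^2)k_i^2\big)B+\big(\tfrac12+C_1k_i\big)4C_1k_iA+C\rho .
\]
For all small $k_i>0$, this gives $U^+\leq\alpha U+C\rho$ with $\alpha<1$. Iteration yields \eqref{iss} as before, with $M$ and $\kappa$ depending on $k_i$.
\qed

\subsection{Superlinear reactions and saturated actuators}

We now drop the lower bound in \eqref{slope}, which admits reactions such as $c(x)y-y^3$. We also replace the right boundary condition in \eqref{bc} by
\begin{equation}\label{sat}
y(t,L)=\sigma(u(t-D)),
\end{equation}
where $\sigma$ is nondecreasing and $1$-Lipschitz. No anti-windup device is added.

\begin{theorem}\label{thmsat}
Let $f$ be measurable in $x$ with $f(\cdot,0)=0$. Assume that $f$ is Lipschitz in $y$ on bounded sets, uniformly in $x$, and satisfies the upper bound in \eqref{slope}. Let $r=r_e$ and $d=d_e$ be constant in time. Assume that \eqref{equil} has a solution $y_e$ on $[0,L]$, and that the equation $\sigma(u_e)=y_e(L)$ has exactly one solution $u_e$.

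If $\lambda_1<0$, $k_p=0$ and $0<k_i<k_I$, then all initial data with $\hat y(0,\cdot)$ and $u|_{[-D,0]}$ continuous and compatible with \eqref{sat} give a global solution, and
\[
\|y(t)-y_e\|_*\to0,\qquad y_x(t,0)\to r_e,\qquad u(t)\to u_e .
\]
\end{theorem}

\textbf{Proof:}
The deviation solves \eqref{loop} with the law (I), $k=k_i$, and the boundary condition $w(t,L)=\tilde\sigma(v(t-D))$. Here $\tilde\sigma(v)=\sigma(u_e+v)-\sigma(u_e)$ vanishes only at $0$. The state is now allowed a jump at $x=L$, and we keep the same norm.

Since $\lambda_1<0$, the stationary solution $\phi_c(x,0)$ lies between two positive multiples of $x$. By (F3),
\begin{equation}\label{apriori}
\|w(t)\|_*\leq C\Big(\|w(0)\|_*+\sup_{s\leq t-D}|v(s)|\Big).
\end{equation}
So solutions are global.

\emph{Step 1: a convergence criterion.} Suppose that a solution satisfies
\begin{equation}\label{two}
\sup_{t\geq0}\|X(t)\|\leq K,\qquad\int_T^\infty\|N(X(t))\|^2_{L^2}\,dt\leq K .
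\end{equation}
Then $\dot v$ is bounded. By (F2), any sequence of time shifts $X(t_n+\cdot)$ with $t_n\to\infty$ has a subsequence that converges to a bounded solution on $\R$. The limit satisfies $\frac d{dt}Gw=N(X)=0$, so its profile $w$ is stationary. Then $\dot v$ is constant, hence zero, and $w_x(0)=0$. By Cauchy uniqueness $w=0$, so $\tilde\sigma(v)=0$ and $v=0$. Thus \eqref{two} implies $X(t)\to0$.

\emph{Step 2: regularization.} Mollify $g$ and $\tilde\sigma$ with a kernel that is positive near $0$, and subtract the values at $0$. We keep the same notation. Then $0\leq\tilde\sigma'\leq1$ and $\tilde\sigma'(0)>0$. Also $|\tilde\sigma(v)|\geq\sigma_0$ for $|v|\geq1$, where $\sigma_0>0$ does not depend on the small mollification parameter.

Let $(w_0,v_0)$ be the given initial deviation. For $\theta\in[0,1]$, let $X^\theta$ start from the history $\theta v_0$ and the profile
\[
\theta\Big(w_0-\frac xLw_0(L)\Big)+\frac xL\tilde\sigma(\theta v_0(-D)).
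\]
Below, $K$ denotes constants independent of $\theta$ and of the mollification. It suffices to prove \eqref{two} for $X^1$, since these bounds pass to the limit as the mollification parameter tends to zero.

Near the origin we may use $\tilde\sigma(v)$ as a variable instead of $v$. The linearization is then a loop (I) with gain $k\tilde\sigma'(0)\in(0,k_I)$ and a potential at most $c$. It is stable by Lemma~\ref{lemfrozen}. So Step~1 of the proof of Theorem~\ref{thmges} still applies, and we define $\theta^*$ as before, for the present path of initial states.

By \eqref{apriori}, the $X^\theta$ are uniformly bounded on $[0,5D]$. The proof of Lemma~\ref{lemder} then gives $\|\dot X^\theta(T)\|+\|\Xi^\theta(T)\|\leq K$. The two derivatives solve a linear loop with $q\leq c$ and boundary condition $w(t,L)=m(t)v(t-D)$, where $m$ is continuous and $0\leq m\leq1$.

Lemma~\ref{lemarea} remains valid for this loop. The factor $m$ only reduces $|W|$ at the boundary in Steps~1--3 of its proof. As the initial majorant we take $\Psi_0=\operatorname{sign}(x'-x)\,xx'\,\varpi(|x'-x|)$, where $\varpi$ is continuous, $\varpi(0)=0$, $\varpi\leq\|W_0\|$ and $|W_0|\leq|\Psi_0|$. Such a $\varpi$ exists because $W_0/(xx')$ tends to zero uniformly at the diagonal. This is true across the jump as well, where the two one-sided values are proportional. Hence
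\begin{equation}\label{wedge2}
\|\dot X^\theta(t)\wedge\Xi^\theta(t)\|\leq Ke^{-2\gamma t},\qquad t\geq T.
\end{equation}

\emph{Step 3: boundedness.} There is $\delta>0$, independent of $\theta$ and of the mollification, such that for $t\geq T$,
\begin{equation}\label{turn}
\dot v(t)=0\ \text{ and }\ |v(t)|\geq2\quad\Longrightarrow\quad\|\dot X(t)\|\geq\delta .
\end{equation}
Indeed, if $\dot v(t)=0$, then $w(t,\cdot)$ solves $w''+g(x,w)=w_t$ with zero Cauchy data at $x=0$. If also $\|\dot X(t)\|<\delta$ with $\delta$ small, the Gronwall lemma gives $|w(t,L)|<\sigma_0$. But $|v(t-D)|\geq2-D\ell\delta\geq1$, so $|w(t,L)|\geq\sigma_0$. This proves \eqref{turn}.

Fix $\theta_1<\theta^*$. Choose $T'$ such that $|v^\theta(t)|<1$ for $t\geq T'$ and $\theta\leq\theta_1$. The function $H(\theta)=\max_{T\leq t\leq T'}|v^\theta(t)|$ is Lipschitz on $[0,\theta_1]$, and $H(0)=0$. Let $R=\max(2,\sup_\theta|v^\theta(T)|)\leq K$.

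Suppose that $H(\theta)>R$ and that $H'(\theta)$ exists. The maximum is attained at an interior time $t$, where $\dot v^\theta(t)=0$ and $|H'(\theta)|=|\partial_\theta v^\theta(t)|$. Evaluating \eqref{wedge2} at $x'=\ell$ gives $\|\dot X^\theta(t)\|\,|\partial_\theta v^\theta(t)|\leq K$. By \eqref{turn}, $|H'(\theta)|\leq K/\delta$. Hence $H\leq R+K/\delta$. With \eqref{apriori}, this proves the first bound in \eqref{two} for all $\theta<\theta^*$.

Along these bounded solutions the slopes of $g$ are bounded by $K$. So \eqref{stokes} and \eqref{wedge2} give the second bound in \eqref{two}, exactly as in Step~2 of the proof of Theorem~\ref{thmges}. Both bounds pass to $\theta=\theta^*$. By Step~1, $X^{\theta^*}(t)\to0$. The basin of attraction is open, so $\theta^*=1$.
\qed

\section{Illustration}\label{s6}

For constant $c$ we have $\Phi(s)=e^{Ds}\sinh(L\sqrt{s-c})/\sqrt{s-c}$. The decimal values below are rounded evaluations of explicit formulas.

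\emph{A stable class.} Let $L=\pi$, $D=\pi/2$ and $c=0$. Then $\vartheta(1/2)=\pi/2$ and
\[
k_I=\frac{\cosh(\pi/2)}{\sqrt2}\approx1.77 .
\]
Every integral gain in $(0,k_I)$ globally regulates every nonincreasing Lipschitz reaction. By Theorem~\ref{thmsat}, the same gains work for $f=-y^3$ with a standard saturation, for each setpoint whose steady input lies strictly within the actuator range. The gain $k_I$ itself already fails for $f=0$.

\emph{An unstable class.} Suppose that $\lambda_1>0>\lambda_2$, and let $q$ attain the maximum $k_-$. Put $\phi=\phi_q(\cdot,0)$, and let $\psi$ solve $\psi''+q\psi=0$ with $\psi(L)=0$ and $\psi'(L)=-1$. The derivative of $-\Phi_q(0)$ in a direction $h$ is $\int_0^L\phi\psi h\,dx$. So $q=c$ where $\phi\psi>0$, and $q=a$ where $\phi\psi<0$. By Sturm's theorems, $\psi$ and $\phi$ have one interior zero each, in this order. Thus $q=c$ between these two zeros and $q=a$ elsewhere. For $a=0$ and $c=m^2$, with $\pi<mL<2\pi$, solving on the three pieces gives
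\[
k_-=\frac\tau m\sqrt{1+\tau^2},\qquad\text{where}\quad2\tau-\arctan\tau=mL-\pi .
\]

Take $L=\pi$ and $m=5/4$. This class contains $f=\frac{25}{16}\tanh y$, whose zero state is open-loop unstable. We find $k_-\approx0.68$. For $D=1/4$, the admissible proportional gains form the interval $(k_-,k_P)\approx(0.68,1.24)$. As $k_P$ decreases with $D$, the class can be regulated by a PI controller exactly when $D<D^*\approx0.74$. For the single linear plant $f=\frac{25}{16}y$, the limit given by \eqref{C} is $2\pi/5-8/25\approx0.94$.

\emph{The example of \cite{lpt}.} There $L=2\pi$ and $c=1.25$, so $\lambda_2>0$ and $k_P=-\infty$. No controller of the form \eqref{pi} regulates this plant, whatever the delay $D>0$. A richer controller, such as the predictor feedback of \cite{lpt}, is necessary.

\section{Conclusion}\label{s7}

For time-invariant reactions with bounded slopes, the possibility of global PI regulation of the Neumann trace is decided by the linear members of the class. So are the set of usable proportional gains and, for pure integral control, the set of usable integral gains. The reason is that the proportional and integral loops contract areas whenever their linear counterparts with the largest slope are stable.

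Two questions remain open. The first is the exact range of $k_i$ when $k_p\neq0$. The controller then has a zero, and Step~4 of Lemma~\ref{lemarea} breaks down, so we do not claim that the nonlinear and linear regions of the $(k_p,k_i)$-plane coincide. The second is the extension to several space dimensions, where the ordering of points behind Lemma~\ref{lemarea} is not available.

\appendix[Proof of Lemma~\ref{lemlin}]

\emph{The set where $\vartheta<\pi$.} If $\lambda_1\leq0$, then $\vartheta$ increases strictly from $0$ or $\pi/2$ to $+\infty$. If $\lambda_2\geq0$, then $\vartheta>\pi$. In the remaining case $\lambda_1>0>\lambda_2$, put $\theta_j=\arctan(\omega/|\lambda_j|)$. Then
\[
\vartheta-\pi=D\omega+\sum_{j\geq2}\theta_j-\theta_1,\qquad2\omega\vartheta'=2D\omega+\sum_{j\geq2}\sin2\theta_j-\sin2\theta_1 .
\]
If \eqref{C} fails, the subadditivity of $\arctan$ gives $\vartheta>\pi$. If \eqref{C} holds, then $\vartheta<\pi$ for small $\omega$, and $\vartheta\to\infty$. At any point where $\vartheta=\pi$, the subadditivity of $|\sin|$ gives $\vartheta'>0$. So there is exactly one such point, $\omega_P$.

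\emph{A phase criterion.} Let $\chi=F+p$, where either $(F,p)=(\Phi,k)$ with $k>|\Phi(0)|$, or $(F,p)=(s\Phi,k_ps+k_i)$ with $k_i>0$. The function $|F/p|(i\omega)$ increases strictly from a value less than $1$ to $+\infty$. Let $\omega_c$ be the point where it equals $1$. Put
\[
\delta=\arg F(i\omega_c)-\arg p(i\omega_c),
\]
where $\arg F$ is $\vartheta$ or $\vartheta+\pi/2$ respectively, and $|\arg p|<\pi/2$. Thus $\delta>-\pi/2$. We claim that $\chi$ is Hurwitz if and only if $\delta<\pi$.

The function $\chi$ has imaginary zeros exactly when $\delta$ is an odd multiple of $\pi$. Suppose that it has none, and let $n$ be its number of zeros with $\operatorname{Re}s>0$. By \eqref{prod}, $|F|>|p|$ on large half-circles in the right half-plane. Follow the argument of $\chi$ from a large real point $R$ along the circle to $iR$, and then down to $0$. Write $\chi=F(1+p/F)$ before reaching $i\omega_c$, and $\chi=p(1+F/p)$ afterwards. With $\operatorname{Arg}$ the principal argument, the argument principle and symmetry give
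\[
\pi n=\delta+\operatorname{Arg}(1+e^{-i\delta})-\operatorname{Arg}(1+e^{i\delta})=\delta+\operatorname{Arg}e^{-i\delta}.
\]
This vanishes exactly when $\delta<\pi$, which proves the claim. Note also that $s\Phi_q+k_ps+k_i$ has a zero in $[0,\infty)$ whenever $k_i\leq0$.

\emph{Proof of (a).} If $k>|\Phi(0)|$, then $k<k_P$ gives $\omega_c<\omega_P$, so $\delta=\vartheta(\omega_c)<\pi$. Otherwise $\Phi(0)>0$, and \eqref{C} forces $\lambda_1<0$. Then $|\Phi(s)|>\Phi(0)\geq|k|$ for $\operatorname{Re}s\geq0$, $s\neq0$, and $\Phi(0)+k>0$.

\emph{Proof of (b).} For $k>0$, the criterion reads $\vartheta(\omega_c)<\pi/2$. This means that $\lambda_1<0$ and $\omega_c<\omega_I$. The last inequality is equivalent to $k<k_I$.

\emph{Proof of (c).} We have $k_i>0$. For $q=c$, the criterion gives $\vartheta(\omega_c)<\pi/2+\arg p(i\omega_c)<\pi$. So \eqref{C} holds, $\omega_c<\omega_P$, and $|k_p|<|\Phi(i\omega_c)|<k_P$.

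Now let $q$ attain $k_-$. Put $\chi=s\Phi_q+k_ps+k_i$ and $B(s)=\chi(-s)/\chi(s)$. This function is holomorphic near the closed right half-plane and has modulus $1$ on the imaginary axis. For $\lambda\leq0\leq\operatorname{Re}s$ we have $|s+\lambda|\leq|s-\lambda|$. By \eqref{prod}, $B$ is therefore bounded in the half-plane and tends to $0$ as $s\to+\infty$. The Phragm\'en--Lindel\"of principle gives $|B|<1$ for $\operatorname{Re}s>0$. Since $B(0)=1$, Hopf's lemma applied to $1-\operatorname{Re}B$ gives $B'(0)<0$. Finally, $B'(0)=-2(\Phi_q(0)+k_p)/k_i$, so $k_p>k_-$.
\qed

\end{document}
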